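# The Information Lost to an Unknown Baseline in the Proportional Hazards Model for Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact order of the second term in the minimax mean squared error of a regression coefficient is found for Cox's model with interval-censored data. When no smoothness is assumed of the baseline, the best estimator falls short of the semiparametric information bound by the equivalent of $n^{4/9}$ observations, up to constant factors. When the log cumulative hazard has Hölder smoothness $\beta\ge1$, the loss is $n^{2/(4\beta+1)}$. A smooth baseline therefore does permit better estimation of the regression coefficients, although it leaves the information bound unchanged. Both orders are attained by bias-corrected maximum approximate likelihood estimators.

**Key Words and Phrases:** Approximate Likelihood, Deficiency, Interval Censoring, Minimax Risk, Monotone Nuisance Parameter, Proportional Hazards, Second-Order Efficiency.

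## 1 Introduction

With right-censored data the baseline distribution can be eliminated from the model of Cox (1972) by partial likelihood. With interval-censored data it is ordinarily estimated together with the regression coefficients. One may use a step function (Finkelstein, 1986; Huang, 1996; Huang and Wellner, 1997; Zeng et al., 2016) or a smooth approximation (Zhang et al., 2010). Guan (2019) used Bernstein polynomials and argued, with support from simulations, that a smooth baseline also gives better estimates of the coefficients. His limit theorem for the coefficients holds the baseline at an oracle value, and his Remark 1 asks how much information is lost because the baseline is unknown.

The first-order loss is described by the semiparametric information bound. Step-function and smooth estimators both attain this bound, so it cannot show any benefit of smoothness. A benefit must lie in the next term of the risk. Following Hodges and Lehmann (1970), we express that term as a *deficiency*, the number of observations wasted relative to the bound.

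Second-order minimax theory was developed for partial linear models by Golubev and Härdle (2000), and for the shift and the period of a signal in Gaussian noise by Dalalyan et al. (2006) and Castillo (2007). In those models the second term is the risk of estimating a nuisance function, and the last two papers suggest that this is a general rule. Here the rule would predict deficiency $n^{1/3}$ for a monotone baseline and $n^{1/(2\beta+1)}$ for a smooth one. Castillo (2007, Remark 4) notes an obstacle to extending his lower bound to the Cox model. For current status data, Cheng and Kosorok (2008) bound the remainder in the linear expansion of the maximum likelihood estimator by $O_P(n^{-2/3})$. Mukherjee and Sen (2018) prove first-order efficiency for functionals of a monotone density. We know of no published second-order minimax result for interval-censored regression, or for a nuisance function restricted only by monotonicity.

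In this paper the optimal deficiencies are shown to be $n^{4/9}$ and $n^{2/(4\beta+1)}$. Both exceed the prediction. The second exponent is the one familiar from quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008). The first, which is our main result, has a different origin. A monotone baseline can contain $n^{1/3}$ steps of height $n^{-1/3}$ whose positions the data do not determine. No test can then decide whether the steps are taken at once or in two halves a distance of order $n^{-4/9}$ apart. Yet the two possibilities center the efficient score at values that differ by order $n^{-7/9}$.

Several of our tools are classical. We use the generalized jackknife (Schucany et al., 1971; see Koltchinskii, 2022, for high-dimensional functionals), adaptive dyadic partitions (Birman and Solomjak, 1967), and the integration by parts behind the van Trees inequality (Gill and Levit, 1995). That spatially inhomogeneous classes call for nonquadratic estimators of quadratic functionals was shown by Cai and Low (2005).

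## 2 Methodology

### 2.1 Proportional Hazards Model

Let the event time $T$ and the covariate $X\in\mathbb R^d$ satisfy $S(t|x)=S(t|0)^{\exp(\gamma^\top x)}$. Put $\phi=\log\{-\log S(\cdot|0)\}$ and $G(s)=1-\exp(-e^s)$. Then
$$P(T\le t\mid X=x)=G\{\gamma^\top x+\phi(t)\}.$$
Each subject is inspected at $k\ge1$ times $Y_1<\dots<Y_k$ in a window $[\tau_l,\tau_u]$, which we map affinely onto $[0,1]$. The vector $Y$ is independent of $T$ given $X$, and the law of $(X,Y)$ does not involve $\theta=(\gamma,\phi)$. We observe $n$ independent copies of $Z=(X,Y,\Delta)$, where $\Delta=\#\{l:Y_l<T\}$. The case $k=1$ is current status data.

The loglikelihood of one observation is
$$\ell_\theta(Z)=\log\{G(s_{\Delta+1})-G(s_\Delta)\},\qquad s_l=\gamma^\top X+\phi(Y_l),\tag{1}$$
with $s_0=-\infty$ and $s_{k+1}=\infty$. We set $\ell_\theta=-\infty$ if the difference is not positive. Because $G'$ is log-concave, (1) is concave in $\theta$ (Burridge, 1981).

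We estimate $\pi(\theta)=\gamma_1$. Any other contrast reduces to this one by a linear change of covariates.

### 2.2 Piecewise Bernstein Polynomial Model

Let $\mathcal B$ be a partition of $[0,1]$ into $K$ intervals, called cells. It is *admissible* for sample size $n$ if $K\le n^{9/20}$ and every cell $b$ has length $|b|\in[n^{-4/5},1/\log n]$.

For a fixed degree $m$, let $\mathcal U$ be the linear space of pairs $(\gamma,\phi)$ with
$$\phi(y)=\sum_{i=0}^m p_{bi}\binom mi x^i(1-x)^{m-i},\qquad y\in b,$$
where $x\in[0,1]$ is the relative position of $y$ in $b$. The coefficients are unconstrained. For a subsample, let $\check\gamma$ be the value of $\gamma_1$ at the maximizer of its loglikelihood over $\mathcal U$. Set $\check\gamma=0$ if there is no unique maximizer or if that value exceeds $n$ in modulus.

Let $\check\gamma_{(j)}$ be the average of $\check\gamma$ over all subsamples of size $n_j=\lfloor n/j\rfloor$. The bias-corrected estimator is
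$$\tilde\gamma(\mathcal B)=\sum_{j=1}^{60}a_j\check\gamma_{(j)},\qquad a_j=\prod_{i\le60,\ i\ne j}\frac{n_j}{n_j-n_i}.\tag{2}$$
The weights are bounded for large $n$. By Lagrange interpolation, $\sum a_j=1$ and $\sum a_jn_j^{-r}=0$ for $1\le r\le59$. The number 60 is chosen only to keep the proof short.

For smoothness $\beta\ge1$, let $\hat\gamma_\beta$ be (2) with $m=\lceil\beta\rceil-1$ and $K=\lceil n^{2/(4\beta+1)}\rceil$ equal cells.

### 2.3 Model Selection

Without smoothness we take $m=0$ and select the partition from half of the data, $Z_1,\dots,Z_N$. Let $w_0,w_1,M$ be the integer powers of two nearest to $n^{-1/3},n^{-7/9},n^{1/9}$, respectively.

Let $\mathcal D$ consist of the dyadic intervals $b$ with $w_1<|b|\le w_0$ that touch neither $0$ nor $1$. An interval of length $2^{-j}w_0$ has level $j$ and threshold $\lambda_b=2^{j/4}$. Its left and right neighbours of the same length are $b^-$ and $b^+$. For $b\in\mathcal D$ put
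$$\xi_b(Z)=\frac1{\sqrt{N|b|}}\sum_{l=1}^k1\{T\le Y_l\}(1_{b^+}-1_{b^-})(Y_l),\qquad W_b=\sum_{i=1}^N\xi_b(Z_i)+\varepsilon_b,\tag{3}$$
where the $\varepsilon_b$ are independent auxiliary $N(0,1)$ variables.

- **Step 0.** Start with the intervals of length $w_0$.
- **Step 1.** Bisect every interval longer than $w_1$ that touches $0$ or $1$, or has $W_b>\lambda_b$. Repeat until there is none. Call the resulting intervals leaves.
- **Step 2.** Cut each leaf $b$ into cells of length $\max(|b|/M,w_1)$. If the result is not admissible for the other half of the data, use the partition of Step 0.
- **Step 3.** Compute (2) from the other half, using this partition.

Exchange the halves and average the two estimates with weights proportional to their sample sizes. Call the result $\hat\gamma_{\rm A}$. The randomization can be removed by averaging over the $\varepsilon_b$, which does not increase the mean squared error.

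## 3 Asymptotic Results

### 3.1 Some Assumptions and Conditions

**(A1)** $X$ is bounded and has a nonsingular covariance matrix.

**(A2)** Given $X=x$, $Y$ has a density $g(\cdot|x)$ on $[0,1]^k$ whose derivatives of each order are bounded uniformly in $x$. For some $\eta\in(0,1/2)$ it vanishes unless $y_{l+1}-y_l\ge2\eta$ for all $l<k$. The sum $\bar g(\cdot|x)$ of its $k$ marginal densities is bounded away from zero, uniformly in $x$.

Separation of the inspection times is customary (Huang and Wellner, 1997). For a fixed $B$, let
$$\Theta=\{(\gamma,\phi):\ |\gamma|\le B,\ |\phi|\le B,\ \phi\text{ nondecreasing},\ \phi(y+\eta)-\phi(y)\ge1/B\text{ on }[0,1-\eta]\}.$$
Jumps and flat stretches are allowed. Let $\Theta_\beta=\{\theta\in\Theta:\|\phi\|_{C^\beta}\le B\}$, where $C^\beta$ is the Hölder space. For integer $\beta$ this means that the derivative of order $\beta-1$ is Lipschitz.

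We call $\theta_0$ an *inner point* of either set if $\phi_0$ is infinitely differentiable, $\phi_0'>0$ on $[0,1]$, and the inequalities involving $B$ are strict.

Write $P=P_\theta$, and let $\mathbb P_n$ be the empirical measure. For a direction $u=(u_\gamma,u_\phi)$, put $\|u\|_2^2=|u_\gamma|^2+\int u_\phi^2$ and $\|u\|_\infty=\max(|u_\gamma|,\sup|u_\phi|)$. Directional derivatives are written $\ell'_\theta[u]$, $\ell''_\theta[u,v]$, and so on. The information inner product is
$$\langle u,v\rangle_\theta=P(\ell'_\theta[u]\ell'_\theta[v])=-P\ell''_\theta[u,v].$$

**Lemma 1.** *Under (A1) and (A2), uniformly in $\theta\in\Theta$, we have $\langle u,u\rangle_\theta\asymp\|u\|_2^2$, and the direction $h=h_\theta$ defined by $\langle h,\cdot\rangle_\theta=\pi$ is bounded.*

Thus $\psi=\psi_\theta=\ell'_\theta[h]$ is the efficient influence function, and $V(\theta)=P\psi^2\asymp1$ is the information bound.

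### 3.2 The Optimal Deficiency

The deficiency of an estimator $\hat\gamma$ of $\gamma_1$ is
$$D_n(\hat\gamma,\theta)=n\left\{\frac{nE_\theta(\hat\gamma-\gamma_1)^2}{V(\theta)}-1\right\}.\tag{4}$$
When $D_n=o(n)$, the mean squared error equals $V/\{n-D_n(1+o(1))\}$. The infima below are over all estimators, including those that know the law of $(X,Y)$.

**Theorem 1.** *Assume (A1) and (A2). Let $\mathcal N$ be any $\|\cdot\|_\infty$-neighbourhood of an inner point of $\Theta$. There are $c,C>0$ such that, for all large $n$,*
$$c\,n^{4/9}\le\inf_{\hat\gamma}\sup_{\theta\in\Theta\cap\mathcal N}D_n(\hat\gamma,\theta)\le\sup_{\theta\in\Theta}D_n(\hat\gamma_{\rm A},\theta)\le C\,n^{4/9}.$$

**Theorem 2.** *Assume (A1) and (A2), and let $\beta\ge1$. Let $\mathcal N$ be any $\|\cdot\|_\infty$-neighbourhood of an inner point of $\Theta_\beta$. There are $c,C>0$ such that, for all large $n$,*
$$c\,n^{2/(4\beta+1)}\le\inf_{\hat\gamma}\sup_{\theta\in\Theta_\beta\cap\mathcal N}D_n(\hat\gamma,\theta)\le\sup_{\theta\in\Theta_\beta}D_n(\hat\gamma_\beta,\theta)\le C\,n^{2/(4\beta+1)}.$$

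Neither estimator uses $B$ or the law of $(X,Y)$. Both upper bounds rest on a result for a fixed partition, in one of two settings:

- **(M)** $\theta\in\Theta$, $m=0$, and $\mathcal E=\sum_b|b|(\operatorname{osc}_b\phi+|b|)^2$, where $\operatorname{osc}_b\phi=\sup_b\phi-\inf_b\phi$.
- **(H)** $\theta\in\Theta_\beta$, $m=\lceil\beta\rceil-1$, the cells are equal, and $\mathcal E=K^{-2\beta}$.

**Proposition 3.** *Assume (A1) and (A2), and let $R=\tilde\gamma(\mathcal B)-\gamma_1-\mathbb P_n\psi$. In either setting, for large $n$ and uniformly in $\theta$ and admissible $\mathcal B$,*
$$|ER|\le C(\mathcal E+n^{-2}),\qquad ER^2+|E(R\,\mathbb P_n\psi)|\le C(\mathcal E^2+K/n^2).$$

**Remark 1.** The proofs also give
$$\inf_{\hat\gamma}\sup_{\theta\in\Theta}E_\theta(\hat\gamma-\gamma_1-\mathbb P_n\psi_\theta)^2\asymp n^{-14/9}.$$
So the best uniform remainder in the efficient linear expansion has order $n^{-7/9}$.

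**Remark 2.** The lower bound in Theorem 1 persists if only continuous distributions are allowed. The perturbations in its proof can be mollified without leaving $\Theta\cap\mathcal N$. For fixed $n$, Fatou's lemma then transfers a risk bound to their limits.

## 4 Example

Consider current status data with a scalar covariate. Put
$$w=\frac{\Lambda^2(Y|X)S(Y|X)}{1-S(Y|X)},\qquad \bar X(y)=\frac{E(wX|Y=y)}{E(w|Y=y)},$$
where $\Lambda=-\log S$. Then $V^{-1}=E[w\{X-\bar X(Y)\}^2]$ (Huang, 1996), whatever the smoothness of the baseline. The optimal second terms are as follows.

| Assumption on $\phi$ | Deficiency | Excess of the mean squared error over $V/n$ |
|---|---|---|
| Monotone | $n^{4/9}$ | $n^{-14/9}$ |
| Monotone and Lipschitz | $n^{2/5}$ | $n^{-8/5}$ |
| Monotone with Lipschitz derivative | $n^{2/9}$ | $n^{-16/9}$ |

The first two classes have $L_2$ metric entropy of the same order. The loss is therefore not determined by the entropy of the nuisance class.

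## 5 Concluding Remarks

Smoothness of the baseline improves the attainable accuracy of the regression coefficients, in the sense that it lowers the minimax deficiency by a power of $n$. Even a bounded hazard does so. This supports the principle put forward by Guan (2019), but it does not rank his estimator against the step-function estimator at a particular distribution.

Our estimators are built to establish the orders, and we make no claim about their small-sample behaviour. Exact constants, adaptation to unknown $\beta$, and inspection times without separation remain open.

## 6 Appendix

The constants $c,C$ may change from line to line. They do not depend on $n$, $\theta$ or $\mathcal B$, and $n$ is large. An event is *overwhelming* if its complement has probability $O(n^{-a})$, uniformly, for every $a$.

### 6.1 Proof of Lemma 1

Put $|u|_Z=|u_\gamma|+\sum_l|u_\phi(Y_l)|$, so that $P|u|_Z^2\le C\|u\|_2^2$. Let $\mathcal R$ be the convex set of pairs $(\gamma,\phi)$, not necessarily monotone, such that $|\gamma|,|\phi|\le2B$ and $\phi(y')-\phi(y)\ge1/(2B)$ whenever $y'-y\ge2\eta$.

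On $\mathcal R$ all conditional probabilities of $\Delta$ are bounded below. Hence $\ell_\vartheta$ is holomorphic on a complex $\|\cdot\|_\infty$-neighbourhood of $\mathcal R$ of fixed radius, and there
$$|\ell^{(j)}_\vartheta[u_1,\dots,u_j]|\le C_j\prod_i|u_i|_Z.\tag{5}$$

For $\vartheta\in\mathcal R$ let $v_l=G'(s_l)\{u_\gamma^\top X+u_\phi(Y_l)\}$ and $v_0=v_{k+1}=0$. Concavity, $dP/dP_\vartheta\ge c$, (A1) and (A2) give
$$-P\ell''_\vartheta[u,u]\ge cP_\vartheta(\ell'_\vartheta[u])^2\ge cE\sum_{l=0}^k(v_{l+1}-v_l)^2\ge c\|u\|_2^2.\tag{6}$$
This proves the first assertion.

Call $f$ *regular* if $f(y)=F(y,\phi(y))$, where the derivatives of $F$ of each order, including order zero, are bounded uniformly in $\theta$. A direction $(a,f)$, or the functional $u\mapsto a^\top u_\gamma+\int fu_\phi$, is regular if $a$ is bounded and $f$ is regular.

Suppose $W$ is a function of $\Delta$, $X$, $Y$ and $\phi(Y_1),\dots,\phi(Y_k)$ with such bounded derivatives in its last $2k$ arguments. Then $u\mapsto P\{Wu_\phi(Y_l)\}$ is regular. To see this, sum over $\Delta$ and integrate out $X$ and the other inspection times. The remaining variable $y$ enters only through smooth functions of $y$ and $\phi(y)$. Derivatives of (1) qualify as factors of $W$ after a smooth cutoff outside the range of $(s_1,\dots,s_k)$ allowed by $\mathcal R$.

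Now let $\mathcal L$ be a regular functional with density $f$. By (6), it equals $\langle h^{\mathcal L},\cdot\rangle_\theta$ for some $h^{\mathcal L}$ with $\|h^{\mathcal L}\|_2\le C$. The $\phi$-component of this identity reads
$$a_0(y)h^{\mathcal L}_\phi(y)+\int a_1(y,y')h^{\mathcal L}_\phi(y')\,dy'+a_2(y)^\top h^{\mathcal L}_\gamma=f(y).\tag{7}$$
Here $a_0\ge c$, and $a_0$, $a_1(\cdot,y')$ and $a_2$ are regular, uniformly in $y'$. Solving for $h_\phi^{\mathcal L}(y)$ shows that $h^{\mathcal L}$ is regular. In particular $h$ is regular, and so bounded. ∎

### 6.2 Proof of Proposition 3

We treat $\gamma$ as one more cell, denoted $\circ$, of length $1$. In this subsection, sums and maxima over $b$ include it. Let $I_b(Z)$ indicate that some $Y_l$ lies in $b$, with $I_\circ=1$. Then
$$PI_b\le C|b|,\qquad PI_bI_{b'}\le C|b||b'|\quad(b\ne b').$$
For $u\in\mathcal U$ put $|u|_b=\sup_b|u_\phi|$ and $|u|_\circ=|u_\gamma|$. Since $m$ is fixed, $\|u\|_2^2\asymp\sum_b|b||u|_b^2$. For a linear functional $s$ on $\mathcal U$ put
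$$s_b=|b|^{-1}\sup\{|s(v)|:\ v\in\mathcal U\text{ is carried by }b,\ |v|_b\le1\}.$$

For $\vartheta\in\mathcal R$ let $A_\vartheta u=-P\ell''_\vartheta[u,\cdot]$, regarded as a functional on $\mathcal U$. We claim that
$$|A_\vartheta^{-1}s|_b\le Cs_b+C\Big(\sum_{b'}|b'|s_{b'}^2\Big)^{1/2}.\tag{8}$$
Let $u=A_\vartheta^{-1}s$. By (6), $\|u\|_2$ is bounded by the last term, which settles the case $b=\circ$. For another cell, let $v$ be the part of $u$ carried by $b$. Then
$$c|b||u|_b^2\le(A_\vartheta v)(v)=s(v)+P\ell''_\vartheta[u-v,v]\le|b||u|_b(s_b+C\|u\|_2).$$
The last step uses that $(u-v)_\phi$ vanishes on $b$ and that pairs of inspection times have bounded densities. This proves (8).

We need three lemmas.

**Lemma 2.** *There is $\bar\theta\in\mathcal U\cap\mathcal R$ with $P\ell'_{\bar\theta}=0$ on $\mathcal U$. With $\bar h=A_{\bar\theta}^{-1}\pi$ and $\bar\psi=\ell'_{\bar\theta}[\bar h]$,*
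$$|\pi(\bar\theta-\theta)|+P(\bar\psi-\psi)^2+|P\psi(\bar\psi-\psi)|\le C\mathcal E.$$

*Proof.* We first construct $\theta^*=(\gamma,\phi^*)\in\mathcal U$ such that $\|\theta^*-\theta\|_2$ and $\max_b(P\ell'_{\theta^*})_b$ are $O(\sqrt{\mathcal E})$. In setting (H), piecewise Taylor polynomials suffice.

In setting (M), let $\theta^{b,v}$ be $\theta$ with $\phi$ replaced by the constant $v$ on $b$ alone. At most one inspection time lies in $b$. Given $(X,Y)$ with $Y_l\in b$, the expected loglikelihood is concave in $v$ and is maximal at $\phi(Y_l)$. Hence $P\ell'_{\theta^{b,v}}[(0,1_b)]=0$ for some $v\in[\inf_b\phi,\sup_b\phi]$. Let $\phi^*=v$ on $b$. Since $\theta^*-\theta^{b,v}$ vanishes on $b$, (5) gives
$$(P\ell'_{\theta^*})_b\le C\|\theta^*-\theta\|_2\le C\sqrt{\mathcal E}.$$
The same bound for $b=\circ$ is immediate from (5).

In both settings $\mathcal E\to0$, and $\theta^*$ lies in $\mathcal R$ with a fixed margin. By (5) and (8), the map $u\mapsto u+A_{\theta^*}^{-1}P\ell'_{\theta^*+u}$ has derivative $O(\|u\|_\infty)$ in the supremum norm, and it moves $0$ by $O(\sqrt{\mathcal E})$. Its fixed point gives $\bar\theta$. The error $r=\bar\theta-\theta$ satisfies $\|r\|_2^2\le C\mathcal E$.

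Every regular direction has a bounded approximant in $\mathcal U$ with squared $L_2$ error $O(\mathcal E)$. Let $\mathcal L$ be a regular functional and let $v$ be such an approximant of $h^{\mathcal L}$. Then
$$0=P\ell'_{\bar\theta}[v]=-\langle r,v\rangle_\theta+O(\mathcal E)=-\mathcal L(r)+O(\mathcal E).\tag{9}$$
In particular $\pi(r)=O(\mathcal E)$.

By (8), $\bar h$ is bounded. If $v$ approximates $h$ as above, then for $u\in\mathcal U$,
$$\{A_{\bar\theta}(\bar h-v)\}(u)=\langle h,u\rangle_\theta+P\ell''_{\bar\theta}[v,u]=O(\sqrt{\mathcal E}\,\|u\|_2).$$
So $\|\bar h-h\|_2^2\le C\mathcal E$, and hence $P(\bar\psi-\psi)^2\le C\mathcal E$. Taylor expansion gives
$$P\psi(\bar\psi-\psi)=\pi(\bar h-h)+P(\psi\,\ell''_\theta[h,r])+O(\mathcal E),$$
$$\pi(\bar h)=-P\ell''_{\bar\theta}[\bar h,\bar h]=\langle\bar h,\bar h\rangle_\theta-P\ell'''_\theta[h,h,r]+O(\mathcal E).$$
The two terms linear in $r$ are regular functionals, so they are $O(\mathcal E)$ by (9). Also $\langle\bar h,\bar h\rangle_\theta=2\pi(\bar h)-\pi(h)+O(\mathcal E)$. Hence $\pi(\bar h-h)=O(\mathcal E)$, and the lemma follows. ∎

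For a complex measure $\nu$ on the sample space, let $\|\nu\|_1$ be its total variation and put $\|\nu\|_*=\max_b|\nu|(I_b)/|b|$. Consider a polynomial $H(\mu)=\sum_{j\ge1}H_j[\mu,\dots,\mu]$ of bounded degree. Call it *tame* if its symmetric multilinear forms satisfy
$$|H_j[\nu_1,\dots,\nu_j]|\le C\|\nu_1\|_1\|\nu_2\|_*\cdots\|\nu_j\|_*.\tag{10}$$
Fix a subsample size $N\in[n/61,n]$ and put $\mathbb G=\mathbb P_N-P$. By Bernstein's inequality, all moments of $\|\mathbb G\|_*$ are bounded.

**Lemma 3.** *There is a tame polynomial $F$, not depending on $N$ and with terms of degrees $2,\dots,60$, such that*
$$E\{\check\gamma-\pi(\bar\theta)-\mathbb P_N\bar\psi-F(\mathbb G)\}^2\le Cn^{-4}.$$

*Proof.* Put $A=A_{\bar\theta}$ and $\mathcal T_\mu(u)=u+A^{-1}(P+\mu)\ell'_{\bar\theta+u}$. In the supremum norm, $\mathcal T_\mu(0)=O(\|\mu\|_*)$, and the derivative of $\mathcal T_\mu$ is $O(\|u\|_\infty+\|\mu\|_*)$. Hence, on a complex ball $\|\mu\|_*<c$, there is a unique small fixed point $u(\mu)$, holomorphic in $\mu$.

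Let $\Phi(\mu)=\pi(u(\mu))$ and $A^\mu=-(P+\mu)\ell''_{\bar\theta+u(\mu)}$. Implicit differentiation and the symmetry of $A^\mu$ give
$$\Phi'(\mu)[\nu]=\nu\,\ell'_{\bar\theta+u(\mu)}[(A^\mu)^{-1}\pi].$$
A Neumann series shows that $(A^\mu)^{-1}\pi$ is bounded. Thus $|\Phi'(\mu)[\nu]|\le C\|\nu\|_1$ on the ball, and Cauchy's estimates give (10) for the Taylor forms of $\Phi$ at $0$. The linear term is $\mu\bar\psi$. Let $F$ collect the terms of degrees $2$ to $60$.

Since $\|\mathbb G\|_*$ is not small, a second norm is needed to justify the expansion at $\mathbb G$. Put
$$\rho_b^2=\frac{K+|b|^{-1}}n,\qquad\|u\|_\rho=\max_b\frac{|u|_b}{\rho_b},\qquad\varrho=\sum_b\rho_bI_b.$$
Then
$$\rho_b\le Cn^{-1/10},\quad\sum_b|b|\rho_b^2\le\frac{CK}n,\quad P\varrho^2I_b\le C|b|\rho_b^2,\quad|u|_Z\le C\|u\|_\rho\,\varrho.\tag{11}$$
By (8), $\|A^{-1}s\|_\rho\le C\max_bs_b/\rho_b$.

Let $M_b$ be the supremum of $|\mathbb G\ell''_{\bar\theta}[u,v]|$ over $\|u\|_\rho\le1$ and over $v$ carried by $b$ with $|v|_b\le1$. We claim that on an overwhelming event, for all $b$,
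$$(\mathbb G\ell'_{\bar\theta})_b\le C\rho_b\log n,\qquad\mathbb P_N\varrho^2I_b\le C|b|\rho_b^2,\qquad M_b\le Cn^{-1/20}|b|\rho_b.\tag{12}$$
The first two bounds follow from Bernstein's inequality, (11), and $1/n\le|b|\rho_b^2$. For the third, expand $u$ and $v$ in the Bernstein bases of the cells. This gives
$$EM_b\le C\sum_{b'}\rho_{b'}\sqrt{PI_bI_{b'}/n}\le C\sqrt{|b|/n}\,(\rho_b+K/\sqrt n)\le Cn^{-1/20}|b|\rho_b.$$
We now use Talagrand's inequality (Boucheron et al., 2013, Chapter 12). For a separable class with $|f|\le a$ and $Pf^2\le\sigma^2$, with probability at least $1-e^{-x}$,
$$\sup|\mathbb Gf|\le2E\sup|\mathbb Gf|+C(\sigma\sqrt{x/N}+ax/N).$$
With $a=C$, $\sigma^2=C|b|\rho_b^2$ and $x=\log^2n$, the last term is at most $C|b|\rho_b^2\log^2n$. This proves (12).

On this event consider complex $t$ with $|t|\le n^{1/30}$, and the ball $\|u\|_\rho\le n^{1/25}$. On that ball $\|u\|_\infty\to0$ uniformly. We have $\|\mathcal T_{t\mathbb G}(0)\|_\rho\le Cn^{1/30}\log n$. The derivative of $\mathcal T_{t\mathbb G}$ is
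$$A^{-1}\{t\,\mathbb G\ell''_{\bar\theta}+(P+t\mathbb G)(\ell''_{\bar\theta+u}-\ell''_{\bar\theta})\}.$$
By (5), (11) and (12), its operator norm for $\|\cdot\|_\rho$ is at most $Cn^{1/30}(n^{-1/20}+n^{1/25-1/10})=o(1)$.

There is therefore a fixed point $u_t$, holomorphic in $t$, with $|\pi(u_t)|\le1$. It agrees with $u(t\mathbb G)$ for small $t$. By Cauchy's estimates, $\pi(u_1)$ is within $2n^{-61/30}$ of $\mathbb G\bar\psi+F(\mathbb G)$, and $\mathbb G\bar\psi=\mathbb P_N\bar\psi$.

The point $\bar\theta+u_1$ is a real stationary point of the concave loglikelihood, and the Hessian there is nonsingular. It is thus the unique maximizer. Off the overwhelming event, all quantities in the lemma are bounded by a fixed power of $n$. ∎

**Lemma 4.** *The mean $EF(\mathbb G)$ is a polynomial in $1/N$ of degree at most $59$ with no constant term. Moreover,*
$$\operatorname{Var}F(\mathbb G)+|E\psi(Z_1)F(\mathbb G)|\le CK/n^2.$$

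*Proof.* Write $\mathbb G=N^{-1}\sum_i\nu_i$ with $\nu_i=\delta_{Z_i}-P$. In the mean of a term of degree $j$, only index patterns without singletons contribute. A pattern with $r\le j/2$ distinct indices has weight $N^{-j}N(N-1)\cdots(N-r+1)$. This proves the first assertion.

We have $\|\nu_1\|_1\le2$, $\|\nu_1\|_*\le Cn$ and $E\|\nu_1\|_*\le CK$. Put $\mathbb G_-=\mathbb G-\nu_1/N$. If $H$ is tame, exchangeability gives
$$EH_j[\mathbb G,\dots,\mathbb G]=EH_j[\nu_1,\mathbb G,\dots,\mathbb G].$$
Replacing $\mathbb G$ by $\mathbb G_-$ on the right makes the mean zero. By (10), it changes the integrand by at most $CN^{-1}\|\nu_1\|_*(1+\|\mathbb G_-\|_*)^j$. Hence
$$|EH(\mathbb G)|\le CK/n,\quad\text{and in the same way}\quad|EH(\mathbb G_-)|\le CK/n.\tag{13}$$

For bounded $f$, the measure $fP$ satisfies $\|fP\|_*\le C\sup|f|$. It follows that the polynomials
$$H^{(1)}(\mu)=F'(\mu)[\psi P],\qquad H^{(2)}(\mu)=\int F'(\mu)[\delta_z-P]^2\,dP(z)$$
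are tame. For $H^{(2)}$, each multilinear term is an integral of two factors. The factor not containing the distinguished argument of (10) is a centered function $f(z)$, bounded by a constant times the product of the $\|\cdot\|_*$-norms of its arguments. Integration inserts $fP$ into the other factor, and (10) applies.

Finally,
$$F(\mathbb G)-F(\mathbb G_-)=N^{-1}F'(\mathbb G_-)[\nu_1]+O\{N^{-2}\|\nu_1\|_*(1+\|\mathbb G_-\|_*)^{60}\}.$$
Multiplying by $\psi(Z_1)$ and taking means gives
$$E\psi(Z_1)F(\mathbb G)=N^{-1}EH^{(1)}(\mathbb G_-)+O(K/n^2).$$
The Efron–Stein inequality gives
$$\operatorname{Var}F(\mathbb G)\le NE\{F(\mathbb G)-F(\mathbb G_-)\}^2\le2N^{-1}EH^{(2)}(\mathbb G_-)+CK/n^2.$$
Now apply (13). ∎

To prove the proposition, insert Lemma 3 into (2). We obtain
$$R=\pi(\bar\theta-\theta)+\mathbb P_n(\bar\psi-\psi)+F^\dagger+R^\dagger,\qquad E(R^\dagger)^2\le Cn^{-4},$$
where $F^\dagger$ is the weighted subsample average of $F(\mathbb G)$. By Lemma 4 and the choice of weights, $EF^\dagger=0$. The variance of $F^\dagger$ and its covariance with $\mathbb P_n\psi$ are $O(K/n^2)$. Lemma 2 and the inequality $\mathcal E/n\le\mathcal E^2+n^{-2}$ complete the proof. ∎

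### 6.3 Proof of the Upper Bounds in Theorems 1 and 2

For Theorem 2, Proposition 3 gives $D_n\le C(n^2K^{-4\beta}+K)\le Cn^{2/(4\beta+1)}$.

For Theorem 1, let $Z_1,\dots,Z_N$ be the half that selects the partition, and let $R$ be the remainder of the estimate computed from the other half. We apply Proposition 3 conditionally on the partition and expand the square in (4). It then suffices to prove
$$EK\le Cn^{4/9},\qquad E\mathcal E^2\le Cn^{-14/9},\qquad|E(R\,\mathbb P_N\psi)|\le Cn^{-14/9}.\tag{14}$$

**The test statistics.** For $b\in\mathcal D$ put $\bar W_b=EW_b$ and
$$\kappa_b=\sqrt{N/|b|}\,\Big(\int_{b^+}\phi-\int_{b^-}\phi\Big)\ge\sqrt{N|b|}\,\operatorname{osc}_b\phi.$$
The mean $\bar W_b$ is the same expression with $\phi(y)$ replaced by $E[\bar g(y|X)G\{\gamma^\top X+\phi(y)\}]$. This function is regular, and its derivative in the argument $\phi(y)$ is bounded below. Since $N|b|^3\le C$,
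$$c\kappa_b-C\le\bar W_b\le C(\kappa_b+1).$$
Regularity gives in the same way $N|P\psi\xi_b|\le C(\kappa_b+1)$.

By telescoping, the $\kappa_b$ of level $j$ sum to at most $Cn^{1/3}2^{-j/2}$. Therefore
$$\sum_{b\in\mathcal D}\lambda_b\kappa_b\le Cn^{1/3}.\tag{15}$$
Also $NP\xi_b^2\le C$ and $|\xi_b|\le Cn^{-1/9}$. So $W_b-\bar W_b$ has bounded moments, and the event $\Omega=\{\max_b|W_b-\bar W_b|\le\log n\}$ is overwhelming.

**Size and accuracy of the partition.** If $\kappa_b<1$, Markov's inequality with eighth moments gives $P(W_b>\lambda_b)\le C4^{-j}$. Thus in all cases $P(W_b>\lambda_b)\le\kappa_b+C4^{-j}$. Level $j$ has at most $2^j/w_0$ intervals, and only $O(\log n)$ bisections are forced at the endpoints. The expected number of leaves is therefore $O(n^{1/3})$, which gives $EK\le Cn^{4/9}$.

Now consider $\sum|b|(\operatorname{osc}_b\phi)^2$ over the cells. Cells of length $w_1$ contribute at most $Cw_1$. A leaf $b$ cut into longer cells contributes at most $\kappa_b^2/(NM)$. Hence, unless the fallback in Step 2 is used,
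$$\mathcal E\le Cn^{-7/9}+Cn^{-10/9}\sum_{b\in\mathcal D}\kappa_b^2\,1\{W_b\le\lambda_b\}.\tag{16}$$
We have $\kappa_b^2P(W_b\le\lambda_b)^{1/2}\le C\lambda_b\kappa_b$. This is trivial when $\kappa_b\le C\lambda_b$, and otherwise follows from Chebyshev's inequality. By (15) and Minkowski's inequality, the right side of (16) has $L_2$ norm $O(n^{-7/9})$.

The bounds on $\bar W_b$ and (15) also imply
$$\#\{b:\bar W_b\ge\lambda_b-\log n\}\le Cn^{1/3}\log^4n,\qquad\sum_{\bar W_b\le\lambda_b+\log n}\kappa_b^2\le Cn^{1/3}\log n.\tag{17}$$
For the first bound, each interval counted has $\kappa_b\ge1$ or $\lambda_b\le C\log n$. For the second, each term has $\kappa_b\le C\lambda_b\log n$. The first bound shows that the fallback is not used on $\Omega$. Since $\mathcal E\le C$ always, the second part of (14) follows.

**Dependence between the halves.** Let $\mathcal A=\{b:|\bar W_b-\lambda_b|\le\log n\}$. For $x\in\mathbb R^{\mathcal A}$, run the algorithm with $x_b$ in place of $W_b$ on $\mathcal A$, and with $\bar W_b$ elsewhere. By (16) and (17), the partition is admissible and has $\mathcal E\le Cn^{-7/9}\log n$, for every $x$.

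Let $f(x)$ be the mean of $R$ for this partition. By Proposition 3, $|f|\le Cn^{-7/9}\log n$. From now on $W$, $\xi$ and $\varepsilon$ denote vectors indexed by $\mathcal A$. On $\Omega$, the choice $x=W$ reproduces the selected partition. So
$$E(R\,\mathbb P_N\psi)=E\{\psi(Z_1)f(W)\}+O(n^{-2}).$$
Shifting the Gaussian vector $\varepsilon$ by $\xi(Z_1)$ gives
$$E\{\psi(Z_1)f(W)\}=E\Big\{f\Big(\sum_{i\ge2}\xi(Z_i)+\varepsilon\Big)\int\psi\,e^{\xi^\top\varepsilon-|\xi|^2/2}\,dP\Big\}.$$
The inner integral has second moment $E[\psi(Z_1)\psi(Z_2)\exp\{\xi(Z_1)^\top\xi(Z_2)\}]$. Now $P\psi=0$, $|\xi|\le1$, and $\xi$ has at most $C\log n$ nonzero coordinates. By (17), this second moment is at most
$$|P\psi\xi|^2+C\log n\sum_{b\in\mathcal A}(P\xi_b^2)^2\le Cn^{-5/3}\log^5n.$$
Hence $|E(R\,\mathbb P_N\psi)|\le Cn^{-29/18}\log^4n=o(n^{-14/9})$. This proves (14). ∎

### 6.4 Proof of the Lower Bounds in Theorems 1 and 2

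Denote the inner point by $(\gamma_0,\phi_0)$, and write $\theta+\zeta$ for $(\gamma,\phi+\zeta)$. Fix an integer $s\ge2$, with $s>\beta$ in the case of Theorem 2.

**Lemma 5.** *Within any $\mathbb R^d\times C^s$-neighbourhood of the inner point there is a curve $\theta_t$, $|t|\le t_0$, with $\dot\theta_t=h_{\theta_t}/V(\theta_t)$ Lipschitz in $t$. There is also an interval $I^*$, shorter than $\eta$, such that for uniformly small $\zeta$ supported in $I^*$,*
$$Q_t(\zeta):=P_{\theta_t+\zeta}\,\psi_{\theta_t}=\int_{I^*}q_t(y,\zeta(y))\,dy.$$
*For small $v$ and one fixed choice of sign, $cv^2\le\pm q_t(y,v)\le Cv^2$.*

*Proof.* The probabilities in (1) are affine in the $G(s_l)$. Hence, at a smooth $\theta$, we have $P_{\theta+\zeta}\psi_\theta=\int q(y,\zeta(y))\,dy$ with
$$q(y,v)=E\big[\varsigma(X,y)\{G(\gamma^\top X+\phi(y)+v)-G(\gamma^\top X+\phi(y))\}\big].$$
Here $\varsigma(x,y)$ is the sum over $l$ of the integral of $\{\psi_\theta(x,\cdot,l-1)-\psi_\theta(x,\cdot,l)\}g(\cdot|x)$ over the other inspection times, with $y_l=y$. It is bounded, and continuous in $y$ and $\theta$.

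The identity $\langle h,\cdot\rangle_\theta=\pi$ says that
$$E(\varsigma G')=0\ \text{ for every }y,\qquad\int E(\varsigma G'X)\,dy=(1,0,\dots,0)^\top.$$
Thus $\partial_vq(y,0)=0$. Since $G''(x)=(1-e^x)G'(x)$,
$$-\int e^{-\phi(y)}\partial_v^2q(y,0)\,dy=\int E(\varsigma G'e^{\gamma^\top X})\,dy.$$
Fix $\phi=\phi_0$. The right side is real-analytic in $\gamma\in\mathbb R^d$, because the information operator is analytic and invertible. Near $0$ it equals $\gamma_1+O(|\gamma|^2)$, so it is not identically zero. It is therefore nonzero at some $\gamma^*$ arbitrarily close to $\gamma_0$. At $(\gamma^*,\phi_0)$, the function $\partial_v^2q(\cdot,0)$ is then bounded away from zero on a short interval $I^*$.

By (6) and (7), the information operator is invertible on $\mathbb R^d\times C^s$. It is locally Lipschitz in $\theta$ in that space, and hence so is $h_\theta/V(\theta)$. Picard's theorem gives the curve through $(\gamma^*,\phi_0)$. Continuity gives the bounds on $q_t$ for small $t_0$. ∎

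Let $p$ be a smooth probability density supported in $(-t_0,t_0)$ with $\int p'^2/p<\infty$. Given an estimator $\hat\gamma$, put
$$\Xi_t=\hat\gamma-\pi(\theta_t)-\mathbb P_n\psi_{\theta_t}.$$

**Lemma 6.** *Let $|\zeta|\le\alpha$ and $D\ge1$. Suppose that $\theta_t+\zeta\in\Theta$ and $D_n(\hat\gamma,\theta_t+\zeta)\le D$ for $|t|\le t_0$. Then*
$$\int E_{\theta_t+\zeta}\{\Xi_t+Q_t(\zeta)\}^2p(t)\,dt\le C(D/n^2+\alpha^2/n).\tag{18}$$

*Proof.* Let $\sigma_t=\ell'_{\theta_t+\zeta}[\dot\theta_t]$, and let $i_t$ be its variance under $\theta_t+\zeta$. Then $i_t\asymp1$, and $i_t$ is Lipschitz in $t$.

The inner products at $\theta_t$ and $\theta_t+\zeta$ differ by $O(\alpha)$. So the direction $\dot\theta_t-h_{\theta_t+\zeta}/V(\theta_t+\zeta)$ has $L_2$ norm $O(\alpha)$. It is annihilated by $\pi$, and hence is orthogonal to $h_{\theta_t+\zeta}$ at $\theta_t+\zeta$. By Pythagoras' theorem,
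$$i_t=1/V(\theta_t+\zeta)+O(\alpha^2).$$

Put $R_t=\hat\gamma-\pi(\theta_t)-\mathbb P_n\sigma_t/i_t$ and $b(t)=E_{\theta_t+\zeta}R_t$. Since $\pi(\dot\theta_t)=1$, differentiation under the integral gives $\operatorname{Cov}(\hat\gamma,n\mathbb P_n\sigma_t)=1+b'(t)$. Therefore
$$ER_t^2=E\{\hat\gamma-\pi(\theta_t)\}^2-\frac{1+2b'(t)}{ni_t}\le C\Big(\frac D{n^2}+\frac{\alpha^2}n\Big)-\frac{2b'(t)}{ni_t}.$$
Integrate against $p$, and put $x=\int ER_t^2\,p(t)\,dt$. After integration by parts, the last term becomes $(2/n)\int b\,(p/i_t)'$, which is at most $C\sqrt x/n$. It follows that $x\le C(D/n^2+\alpha^2/n)$.

Finally,
$$\Xi_t+Q_t(\zeta)=R_t+(\mathbb P_n-P_{\theta_t+\zeta})(\sigma_t/i_t-\psi_{\theta_t}),$$
and the last term has variance $O(\alpha^2/n)$. ∎

The same decomposition, with $\psi_{\theta_t+\zeta}$ in place of $\sigma_t/i_t$, gives (18) whenever the mean squared remainder in Remark 1 is at most $D/n^2$.

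**Reduction to two priors.** Let $D$ be the maximum of $1$ and the supremum of $D_n(\hat\gamma,\cdot)$ over the set in the theorem. We may assume $D<\infty$. Divide $I^*$ into $J$ equal blocks.

Consider two priors $\Pi_0,\Pi_1$ on perturbations with $|\zeta|\le\alpha$ that keep $\theta_t+\zeta$ in that set, each independent across blocks. Under either prior, $Q_t$ has variance at most $C\alpha^4/J$. Suppose that, for each $t$, the two prior means of $Q_t$ differ by at least $\delta$, and the two mixture laws of the sample are within total variation distance $1/2$.

The two mean squared errors of $-\Xi_t$ as an estimate of the respective prior means then sum to at least $\delta^2/4$. So (18) gives
$$\delta^2\le C(D/n^2+\alpha^2/n+\alpha^4/J).\tag{19}$$

Each subject has at most one inspection time in $I^*$. Condition on which block, if any, contains it. These labels have a law free of $\zeta$, and given them the groups of observations are independent under both mixtures. The squared Hellinger distance is thus at most the sum of the expected squared Hellinger distances of the blocks.

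For a fixed block, let $1+\chi_\zeta(Z)$ be the likelihood ratio with respect to $P_{\theta_t}$ when that block alone is perturbed. Then $\chi_\zeta$ has mean zero, is $O(\alpha)$, and vanishes unless the subject is inspected in the block. Also
$$E_{\theta_t}\prod_{i=1}^n\{1+\chi_\zeta(Z_i)\}\{1+\chi_{\zeta'}(Z_i)\}=\Psi(\Gamma),\qquad\Gamma=nP_{\theta_t}\chi_\zeta\chi_{\zeta'},\tag{20}$$
where $\Psi(x)=(1+x/n)^n$. The first two derivatives of $\Psi$ are bounded on bounded sets, uniformly in $n$.

Below, $x\in[0,1]$ is the relative position in a block. We fix a nonzero smooth function $\omega$ with $0\le\omega\le1$ and compact support in $(0,1)$.

**Theorem 1.** Take
$$J=\lceil n^{1/3}\rceil,\qquad\alpha=c_1/J,\qquad\epsilon=c_2J^{-1/3},$$
with small constants $c_1,c_2$. Let $z_0(x)=1/2-(x-\lfloor x\rfloor)$. Let $z_1$ equal $z_0$, except that $z_1=0$ within distance $\epsilon$ of the integers.

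Under $\Pi_a$, $a=0,1$, a block is left unperturbed with probability $1/2$. Otherwise
$$\zeta=\alpha\,\omega(x)\,z_a(x-U),\qquad U\text{ uniform on }[0,1].$$
All jumps of $\zeta$ are upward, and between jumps its slope is at least $-Cc_1$. So $\theta_t+\zeta\in\Theta\cap\mathcal N$ when $c_1$ is small.

For each $x$, the values $z_0(x-U)$ and $z_1(x-U)$ differ with probability $2\epsilon$. When they do, $|z_0|\ge1/4$ and $z_1=0$. By Lemma 5 we may take $\delta=c\alpha^2\epsilon\asymp n^{-7/9}$.

It remains to bound the distance between the mixtures. The mixture likelihood ratio of one block is $(1+L_a)/2\ge1/2$, where $L_a$ is the average over $U$ of the perturbed likelihood ratios. So the expected squared Hellinger distance of the block is at most $E_{\theta_t}(L_1-L_0)^2$.

Let $U,U'$ be independent, and let $\Gamma_{aa'}$ be $\Gamma$ for the perturbations built from $z_a(\cdot-U)$ and $z_{a'}(\cdot-U')$. Since $n\alpha^2/J\le C$, expanding $G$ gives
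$$\Gamma_{aa'}=\int_0^1f\{x,z_a(x-U),z_{a'}(x-U')\}\,dx,\qquad f(x,z,z')=f_0(x)zz'+O(\alpha).$$
Here $f_0=n\alpha^2(|I^*|/J)\,a_0\,\omega^2$, with $a_0$ from (7). This function is bounded and Lipschitz on the circle $\mathbb R/\mathbb Z$, uniformly in $n$, $t$ and the block.

Put $\Sigma=\Gamma_{11}-\Gamma_{10}-\Gamma_{01}+\Gamma_{00}$. By (20) and Taylor's formula,
$$E_{\theta_t}(L_1-L_0)^2=E\{\Psi'(\Gamma_{00})\Sigma\}+O\Big\{E\max_{a,a'}(\Gamma_{aa'}-\Gamma_{00})^2\Big\}.\tag{21}$$
Call $U,U'$ *close* if their circular distance is at most $2\epsilon$. This has probability $4\epsilon$. The function $\tilde z=z_1-z_0$ is supported on an arc of length $2\epsilon$ and has integral zero. In particular $|\Gamma_{aa'}-\Gamma_{00}|\le C\epsilon$ always. Note also that $\alpha\le\epsilon$ for large $n$.

Suppose $U,U'$ are not close. Then the two arcs are disjoint, so $\Sigma=0$. Moreover $f_0(x)z_0(x-U')$ is Lipschitz on the arc about $U$, and the same holds with $U$ and $U'$ exchanged. Since $\int\tilde z=0$,
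$$|\Gamma_{aa'}-\Gamma_{00}|\le C(\epsilon^2+\alpha\epsilon)\le C\epsilon^2.$$
The remainder in (21) is therefore $O(\epsilon^3)$.

Suppose $U,U'$ are close. Then $\Gamma_{00}(U,U')=\Gamma_{00}(U,U)+O(\epsilon)$ and $\Sigma=\Sigma_0+O(\epsilon^2)$, where
$$\Sigma_0=\int_0^1f_0(x)\tilde z(x-U)\tilde z(x-U')\,dx=O(\epsilon).$$
Since $\Sigma_0$ vanishes for pairs that are not close,
$$E\{\Psi'(\Gamma_{00})\Sigma\}=E\{\Psi'(\Gamma_{00}(U,U))\Sigma_0\}+O(\epsilon^3).$$
The expectation on the right is zero, because $E(\Sigma_0|U)=0$.

The total squared Hellinger distance is thus at most $CJ\epsilon^3=Cc_2^3$, with $C$ free of $c_2$. For small $c_2$, inequality (19) applies and reads
$$cn^{-14/9}\le C(D/n^2+n^{-5/3}).$$
Hence $D\ge cn^{4/9}$, and Theorem 1 is proved.

**Theorem 2.** Here the usual random-sign prior suffices. Take $J=\lceil n^{2/(4\beta+1)}\rceil$ and $\alpha=c_1J^{-\beta}$. Under $\Pi_0$ let $\zeta=0$. Under $\Pi_1$ let $\zeta=\pm\alpha\omega(x)$, with independent fair signs in the blocks.

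For small $c_1$, both $\|\zeta\|_{C^\beta}$ and $\sup|\zeta'|$ are small, the latter because $\beta\ge1$. So $\theta_t+\zeta\in\Theta_\beta\cap\mathcal N$. Lemma 5 allows $\delta=c\alpha^2$.

For two independent signs, $|\Gamma|\le Cn\alpha^2/J$ and
$$E\Gamma=nP_{\theta_t}(E_{\Pi_1}\chi_\zeta)^2\le Cn\alpha^4/J.$$
By (20), each block contributes at most $E\Psi(\Gamma)-1$ to the squared Hellinger distance. The total is at most $C(n\alpha^4+n^2\alpha^4/J)\le Cc_1^4$, so (19) applies for small $c_1$. Since $\alpha^2/n$ and $\alpha^4/J$ are $o(\alpha^4)$, we obtain
$$D\ge cn^2\alpha^4\ge cn^{2/(4\beta+1)}.$$
The proof is complete. ∎
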